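# Short Convergence Proofs for Space-Time Diffusion in Peer-to-Peer Least-Squares Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short, self-contained proofs of the two convergence theorems of Xiao, Boyd and Lall for their space-time diffusion scheme. The first says that all states converge to the average of the measurements, provided each sensor takes a finite, nonzero number of them and the infinitely recurring links form a connected graph. We prove it with the pigeonhole principle and the triangle inequality. The second concerns infinitely many scalar measurements, with independent, zero-mean, unit-variance noises that are independent of the links. We deduce it in a few lines from a stronger fact: a node that has taken $d\ge1$ measurements has mean-square error at most $1/d$. An example shows that a node with finitely many measurements need not converge to the true parameter, even under joint connectivity with a node that measures forever. This disproves a conjecture of the same authors.

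**Keywords:** distributed estimation, average consensus, sensor networks, least-squares.

## 1. INTRODUCTION

A sensor network without a fusion center must combine its data through local exchanges, while new data arrive and links come and go. The space-time diffusion scheme of Xiao, Boyd and Lall [9] does this by alternating an average over time with an average over neighbors. In this paper we derive its convergence from two properties: the updates are convex combinations, and a weighted sum of the states always equals the sum of the measurements.

### 1.1 The estimation problem

Sensor $i\in\{1,\ldots,n\}$ measures an unknown scalar $\theta$ at the times in a given set $\mathcal T_i\subseteq\{0,1,2,\ldots\}$, obtaining

$$y_i(t)=\theta+v_i(t),\qquad t\in\mathcal T_i .$$

For independent standard Gaussian noises $v_i(t)$, the maximum-likelihood estimate from finitely many measurements is their average. Theorem 2 of [9] says that the scheme computes this average at every node under joint connectivity. Theorem 4 of [9] treats infinitely many measurements. It gives mean-square convergence to $\theta$ at each node whose share of the measurements is eventually bounded away from zero.

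We assume that every $\mathcal T_i$ is nonempty. This is implicit in Theorem 2 of [9], because a node that never measures is never given a state. Such a node has no effect on the others and can be deleted.

### 1.2 Earlier proofs

**Finitely many measurements.** The proof in [9] represents each measurement by a node of a larger graph, and identifies the scheme with average consensus on an interleaved sequence of such graphs. It then invokes the convergence theorem of [8], which rests on a theorem about paracontracting matrices [4].

Several general consensus arguments can be adapted instead.

- For bidirectional links [1, 5, 6], one can follow by induction the growing set of nodes influenced by a given node, and deduce that the range of the states contracts.
- Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7] combine a variance identity with an analysis of the cuts between sorted states.
- Brossard and Leuridan [2, Theorem 8] bound each step of a doubly stochastic iteration by the decrease of $\sum_{i,j}|x_i-x_j|$.

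Our proof is closest to [7], from which we take the observation that a gap between states survives until a link crosses it. We apply it to a single fixed interval, together with the classical fact that averaging loses $\ell_1$ norm through cancellation. This removes the need for an induction over sets, a quadratic identity, a potential over pairs, or a compactness argument. The general arguments yield more, such as rates or finite variation, and they can also be written briefly. Our saving over them is therefore modest, and much smaller than our saving over the original proof.

**Infinitely many measurements.** The proof in [9] symmetrizes the iteration by a time-varying change of coordinates. It then bounds the spectral norm in a covariance recursion and applies a convergence lemma for perturbed sequences. We replace all of this by a comparison of coefficients, which also weakens the hypothesis and gives a rate.

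Calafiore and Abrate [3] prove convergence for a related scheme. As we recall it, their covariance bound also expands the estimate in the measurements and bounds the squared coefficients, so we do not claim that device as new. The point here is that conservation supplies the needed coefficient bound, although the weights vary across nodes and over time.

### 1.3 Outline

Section 2 recalls the scheme, derives the two properties, and states the finite-measurement theorem. We prove that theorem in §3 and apply it to vector parameters in §4. Section 5 treats infinitely many measurements, and §6 gives the counterexample. None of the proofs relies on a cited result.

## 2. REVIEW OF SPACE-TIME DIFFUSION

Let $\mathcal E(t)$ be the set of undirected links at time $t$, and let $\mathcal N_i(t)$ be the set of neighbors of node $i$. Write $d_i(t)$ for the number of measurements taken by node $i$ up to and including time $t$, and put

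$$d_i^{\rm ST}(t)=d_i(t)+\sum_{j\in\mathcal N_i(t)}d_j(t).$$

The initial states $x_i(0)$ are arbitrary. Iteration $t$ has two steps.

- **Temporal update.** If $t\notin\mathcal T_i$, then $x_i(t_+)=x_i(t)$. If $t\in\mathcal T_i$, then
$$x_i(t_+)=\Big(1-\frac1{d_i(t)}\Big)x_i(t)+\frac{y_i(t)}{d_i(t)}.$$

- **Spatial update.** If $d_i(t)=0$, the state is unchanged. Otherwise
$$x_i(t+1)=x_i(t_+)+\sum_{j\in\mathcal N_i(t)}\frac{d_j(t)\,\big(x_j(t_+)-x_i(t_+)\big)}{\max\{d_i^{\rm ST}(t),d_j^{\rm ST}(t)\}}.$$

**Convexity.** Multiplying the spatial update by $d_i(t)$ gives

$$d_i(t)\,x_i(t+1)=\sum_j c_{ij}(t)\,x_j(t_+). \tag{1}$$

Here, omitting the argument $t$, we have $c_{ij}=d_id_j/\max\{d_i^{\rm ST},d_j^{\rm ST}\}$ for neighbors with $d_id_j>0$. The other off-diagonal entries are zero, and $c_{ii}=d_i-\sum_{j\ne i}c_{ij}$. If $d_i=0$, row $i$ vanishes. If $d_i>0$, then

$$c_{ii}\ \ge\ d_i-\frac{d_i(d_i^{\rm ST}-d_i)}{d_i^{\rm ST}}=\frac{d_i^2}{d_i^{\rm ST}}. \tag{2}$$

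Thus $(c_{ij})$ is symmetric and nonnegative, and its $i$th row and column both sum to $d_i$. In particular, the spatial update is a convex combination, as is the temporal update.

**Conservation.** The temporal update says that $d_i(t)x_i(t_+)$ equals $d_i(t-1)x_i(t)$ plus the new measurement, if there is one. Summing (1) over $i$ shows that the spatial update preserves $\sum_i d_i(t)x_i$. Since $d_i(-1)=0$, it follows that

$$\sum_i d_i(t)\,x_i(t+1)=\sum_i\ \sum_{s\in\mathcal T_i,\ s\le t}y_i(s). \tag{3}$$

This identity holds for all real values of the measurements.

**Theorem 1** ([9, Theorem 2]). *Let every $\mathcal T_i$ be finite and nonempty, and suppose the links that occur infinitely often form a connected graph on $\{1,\ldots,n\}$. Then, for any real measurement values, every state $x_i(t)$ converges to*

$$\bar y=\frac1D\sum_j\sum_{s\in\mathcal T_j}y_j(s),\qquad D=\sum_j|\mathcal T_j|.$$

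There are finitely many graphs on $n$ nodes, so a link occurs infinitely often exactly when it belongs to a graph that does. The hypothesis is therefore the joint connectivity condition of [9].

## 3. CONVERGENCE WITH FINITELY MANY MEASUREMENTS

The idea is that persistent disagreement forces links to span one fixed interval infinitely often. Each such link uses up a fixed part of a finite quantity.

*Proof of Theorem 1.* Consider only times after the last measurement. Then $x(t_+)=x(t)$, and $d_i=|\mathcal T_i|\ge1$ is constant. Since all space-time degrees are at most $D$, the definition of $c_{ij}$ and (2) give

$$c_{ij}(t)\ge 1/D\qquad\text{if } j=i \text{ or } j\in\mathcal N_i(t). \tag{4}$$

By convexity, the smallest state increases to a limit $\alpha$ and the largest decreases to a limit $\beta$. By (3), $\alpha\le\bar y\le\beta$. It suffices to rule out $\alpha<\beta$.

Suppose $\alpha<\beta$, and fix $n+1$ disjoint nonempty open subintervals of $(\alpha,\beta)$. At each time, one of them contains no state. Hence one of them, say $(a-\delta,a+\delta)$, contains no state at infinitely many times.

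At any such time, this interval separates the nodes into two nonempty groups. By convexity, each group stays on its side until a link joins the two groups. By connectivity, such a link eventually occurs. So at infinitely many times $t$ there is a link $\{k,l\}\in\mathcal E(t)$ with

$$x_k(t)-a\ge\delta,\qquad x_l(t)-a\le-\delta. \tag{5}$$

Now apply the triangle inequality to (1):

$$d_i\,|x_i(t+1)-a|=\Big|\sum_jc_{ij}(t)\big(x_j(t)-a\big)\Big|\le\sum_jc_{ij}(t)\,|x_j(t)-a|. \tag{6}$$

Summing over $i$ shows that $L(t)=\sum_i d_i|x_i(t)-a|$ never increases. When (5) holds, take $i=k$ in (6). The terms $j=k$ and $j=l$ of the middle sum have opposite signs, and by (4) each has magnitude at least $\delta/D$. Their cancellation lowers $L$ by at least $2\delta/D$. This cannot happen infinitely often, because $L\ge0$. ∎

## 4. APPLICATION TO PEER-TO-PEER LEAST SQUARES

For a vector parameter, the measurements are $y_i(t)=A_i(t)\theta+v_i(t)$. The noises are independent zero-mean Gaussian vectors with positive definite covariances $\Sigma_i(t)$. Let $A$ and $y$ be the stacked matrices and measurements, and let $\Sigma$ be the block-diagonal noise covariance. Assume the hypotheses of Theorem 1, and that $A$ has full column rank.

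The method of [9] runs the scalar scheme on each entry of the inputs $A_i(t)^T\Sigma_i(t)^{-1}A_i(t)$ and $A_i(t)^T\Sigma_i(t)^{-1}y_i(t)$. Call the resulting states $P_i(t)$ and $q_i(t)$. Theorem 1 allows arbitrary real inputs, so

$$P_i(t)\to\frac1D A^T\Sigma^{-1}A,\qquad q_i(t)\to\frac1D A^T\Sigma^{-1}y .$$

The first limit is invertible. Hence $P_i(t)$ is invertible for large $t$, and at every node

$$P_i(t)^{-1}q_i(t)\to(A^T\Sigma^{-1}A)^{-1}A^T\Sigma^{-1}y,$$

which is the maximum-likelihood estimate.

## 5. CONVERGENCE WITH INFINITELY MANY MEASUREMENTS

We return to the scalar model and allow the sets $\mathcal T_i$ to be infinite. No connectivity is assumed.

**Theorem 2.** *Suppose the noises are uncorrelated, with zero mean and unit variance. Suppose the sequence of graphs is deterministic or independent of the noises. Then, whenever $d_i(t)>0$,*

$$\mathbf E\big(x_i(t+1)-\theta\big)^2\le\frac1{d_i(t)}.$$

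*In particular, $x_i(t)\to\theta$ in mean square at every node that takes infinitely many measurements.*

*Proof.* Condition on the graphs, and list the measurements taken in the network up to time $t$ as $z_1,\ldots,z_K$. A node's first measurement overwrites its initial state, and until then its neighbors give it weight zero. By convexity, each node $j$ with $d_j(t)>0$ therefore holds

$$x_j(t+1)=\sum_k a_{jk}z_k,\qquad a_{jk}\ge0,\qquad\sum_k a_{jk}=1,$$

with coefficients that do not depend on the measured values. Comparing the coefficients of $z_k$ in (3) gives $\sum_j d_j(t)a_{jk}=1$, where the sum is over these nodes. Hence $a_{ik}\le1/d_i(t)$, and

$$\mathbf E\big(x_i(t+1)-\theta\big)^2=\sum_k a_{ik}^2\le\frac1{d_i(t)}\sum_k a_{ik}=\frac1{d_i(t)}. \tag{7}$$

The bound does not depend on the graphs, so it also holds unconditionally. ∎

Theorem 4 of [9] concerns the case $d_{\rm tot}(t)=\sum_jd_j(t)\to\infty$, and a node with

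$$\liminf_{t\to\infty} d_i(t)/d_{\rm tot}(t)>0.$$

Such a node has $d_i(t)\to\infty$, so that theorem follows. The extension to every node with infinitely many measurements was anticipated in [9, §6] but not proved there.

## 6. A COUNTEREXAMPLE

Conjecture 5 of [9] predicts mean-square convergence to $\theta$ at all nodes, provided each component of the graph of recurring links contains a node with infinitely many measurements. The following example shows that this can fail.

Take the path with links $\{1,2\}$ and $\{2,3\}$. Nodes 1 and 2 measure only at time 0, while node 3 measures at every time. Both links are active at the times $t=2^k$ with $k\ge2$, and neither is active otherwise. The hypothesis of the conjecture holds.

At an active time, $d_1^{\rm ST}(t)=2$ and $d_2^{\rm ST}(t)=t+3$. Node 1 therefore keeps weight $1-1/(t+3)$ on its own state. All coefficients are nonnegative, so for every $t\ge1$ the coefficient of $y_1(0)$ in $x_1(t)$ is at least

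$$\prod_{k\ge2}\Big(1-\frac1{2^k+3}\Big)\ \ge\ 1-\sum_{k\ge2}2^{-k}=\frac12 .$$

The first equality in (7) now gives $\mathbf E(x_1(t)-\theta)^2\ge1/4$ for all $t\ge1$. Thus node 1 does not converge to $\theta$ in mean square.
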